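\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathfrak{A}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\bf GLT structures in locally interacting quantum spin systems\\ through the scaling of Lanczos coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $H_N$ be a translation-invariant finite-range Hamiltonian on $N$ spins. We study the Lanczos process for $H_N/N$ after $n\sim sN$ steps, and prove that the individual Lanczos coefficients converge to the profiles predicted by Hollenberg, Witte and Bessis in three settings. For a random initial vector this holds almost surely, for all $s>0$ and in every dimension, provided the infinite-volume dynamics is not periodic. For a homogeneous product vector with positive energy variance per site, it holds for small $s$ in every dimension. For such a vector on a chain, it holds for all $s>0$ if the state has no exact revival. In each case the Lanczos matrices form a generalized locally Toeplitz (GLT) sequence, asymptotically without outliers, whose nonconstant symbol is determined by the rate function of the energy. The first setting allows phase transitions and includes the transverse-field Ising and Heisenberg models. The main tool is a Rakhmanov-type theorem for varying measures that may be purely atomic.
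\end{abstract}

\section{Introduction}\label{sec:intro}
The theory of generalized locally Toeplitz (GLT) sequences describes large structured matrices by a function on phase space, the symbol \cite{GS}. Van de Ven, Khan and Serra-Capizzano \cite{VKS} applied it to the quantum Curie-Weiss model. They showed that the normalized Hamiltonian has symbol zero, while its restriction to the symmetric subspace is a tridiagonal GLT sequence with symbol
\begin{equation}\label{CW}
-\tfrac{\Gamma}{2}(2x-1)^2-2B\sqrt{x(1-x)}\cos\theta .
\end{equation}
They observed numerically that there are no outliers, and they asked for a GLT theory of locally interacting systems such as the Ising and Heisenberg models.

For a local Hamiltonian $H_N$, the eigenvalues of $\bar H_N=H_N/N$ have variance $O(1/N)$, so the symbol of $\{\bar H_N\}_N$ is again a constant. In general the symmetric subspace is not invariant either. However, for $B\ne0$ the restricted Curie-Weiss matrix has a second description, which uses no symmetry: up to signs, it is the Lanczos matrix generated from the fully polarized vector. This suggests looking for the GLT structure of a local model in its Lanczos matrices of order $n\sim sN$. We prove that their entries satisfy
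\begin{equation}\label{scaling}
a_{n,N}\to a(s),\qquad b_{n,N}\to b(s)\qquad\text{whenever } n/N\to s,
\end{equation}
for translation-invariant finite-range interactions on $\Z^d$, in the following cases.
\begin{itemize}
\item The initial vector is uniformly random and the dynamics is not periodic. Then \eqref{scaling} holds almost surely, for all $d$ and all $s>0$ (Theorem \ref{th:random}).
\item The initial vector is $\psi^{\otimes N}$, with positive energy variance per site. Then \eqref{scaling} holds for all $d$ and all small $s>0$ (Theorem \ref{th:small}).
\item The initial vector is $\psi^{\otimes N}$, it has no exact revival, and $d=1$. Then \eqref{scaling} holds for all $s>0$ (Theorem \ref{th:chain}).
\end{itemize}
The Lanczos matrices are then GLT with symbol $a(sx)+2b(sx)\cos\theta$, which has the form of \eqref{CW}, and their extreme eigenvalues tend to the extreme values of the symbol. In the first case the profiles $a,b$ and the thermodynamic entropy determine each other.

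The law \eqref{scaling} goes back to Hollenberg's plaquette expansion \cite{H} and underlies the Hollenberg-Witte formula for the ground state energy \cite{HW}. The closest earlier work is that of Witte and Bessis \cite{WB}, who state the scaling for arbitrary extensive systems and derive equations for the profiles from the cumulant generating function. Our profiles are theirs, written in variational form. As we understand these works, they proceed through expansions in $1/N$ at fixed $n$ and through a smooth saddle-point weight. We know of no proof of \eqref{scaling} for the actual spectral measures of general interacting systems. These measures are atomic, and polynomials of degree $sN$ resolve energy intervals of bounded length. Hence a hypothesis on the dynamics is needed: for free spins the law fails when $s>1/2$ (Remark \ref{rem:free}).

Ritz values were described by potential theory in \cite{K}, and Lanczos profiles were studied in \cite{BMW}, in both cases for $n$ proportional to the matrix size. Results on the distribution of Ritz values do not give the convergence of individual coefficients. For a fixed measure, that convergence is the subject of Rakhmanov's theorem \cite{Ra}. For varying measures, it is known under smoothness or Szeg\H{o}-type conditions, or for regularly placed atoms; see e.g.\ \cite{BKMM,DY,MM}. Such information is not available for many-body spectra. Theorem \ref{th:abstract} replaces it by a large deviation principle and a qualitative ratio limit. Its proof borrows the use of entire scaling limits from Lubinsky \cite{L}, and the role of reflectionless Green functions from Remling \cite{Re}.

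Section \ref{sec:tools} collects the tools, and Section \ref{sec:abstract} proves the general convergence theorem. Sections \ref{sec:random} and \ref{sec:product} treat random and product initial vectors. Section \ref{sec:examples} verifies the hypotheses for Ising and Heisenberg models, and Section \ref{sec:end} lists open problems.

\section{Matrix-sequences, equilibrium measures and spin systems}\label{sec:tools}

\subsection{GLT sequences and Lanczos matrices}
Let $T_n(f)$ be the Toeplitz matrix generated by $f$, and let $D_n(g)=\operatorname{diag}_{i\le n}g(i/n)$. We use the following facts from \cite{GS}.
\begin{itemize}
\item $\{T_n(f)\}\sim_{\rm GLT}f(\theta)$ for $f\in L^1$, and $\{D_n(g)\}\sim_{\rm GLT}g(x)$ for Riemann integrable $g$.
\item The sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$ has symbol $0$.
\item Symbols respect sums and products. The symbol of a Hermitian GLT sequence gives both its singular value and its eigenvalue distribution, which we write as $\sim_{{\rm GLT},\sigma,\lambda}$.
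\end{itemize}

Let $\mu_N$ be a finite positive measure with compact support in $\R$. Its monic orthogonal polynomials $P_n$ minimize the $L^2(\mu_N)$ norm among monic polynomials of degree $n$, and they satisfy
\[
yP_n=P_{n+1}+a_{n,N}P_n+b_{n,N}^2P_{n-1},\qquad b_{n,N}=\|P_n\|/\|P_{n-1}\| .
\]
The \emph{Lanczos matrix} $J_{n,N}$ is the symmetric tridiagonal matrix with diagonal $a_{0,N},\dots,a_{n-1,N}$ and off-diagonal $b_{1,N},\dots,b_{n-1,N}$. Its eigenvalues are the zeros of $P_n$. If $\mu_N$ is the spectral measure of $\bar H_N$ in a unit vector $v_N$, then $J_{n,N}$ represents the compression of $\bar H_N$ to $\operatorname{span}\{\bar H_N^kv_N:k<n\}$.

\subsection{The profiles of a convex function}
We call $Q:\R\to[0,\infty]$ \emph{admissible} if it is convex and lower semicontinuous, the set $\{Q<\infty\}$ is bounded with nonempty interior $(e_-,e_+)$, and $Q\in C^1(e_-,e_+)$. Put $U^\nu(z)=\int\log|z-y|\,d\nu(y)$. The arcsine law of $[a-2b,a+2b]$ is the law of $a+2b\cos\theta$ for uniform $\theta$. Its potential equals $\log b$ on that interval and is larger elsewhere.

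\begin{lemma}\label{lem:eq}
Let $Q$ be admissible. For each $s>0$ there are a constant $\ell_s$ and a measure $\nu_s$ of mass $s$, whose support is an interval $S_s=[a(s)-2b(s),a(s)+2b(s)]$ with $b(s)>0$, such that:
\begin{itemize}
\item[(a)] $2U^{\nu_s}-Q=\ell_s$ on $S_s$, and $2U^{\nu_s}-Q<\ell_s$ on $\R\setminus S_s$;
\item[(b)] the intervals $S_s$ increase with $s$, and $\nu_s=\int_0^s\rho_{s'}\,ds'$, where $\rho_s$ is the arcsine law of $S_s$;
\item[(c)] $(a(s),b(s))$ is the unique minimizer over $\R\times(0,\infty)$ of
\begin{equation}\label{functional}
\frac1\pi\int_0^\pi Q(a+2b\cos\theta)\,d\theta-2s\log b .
\end{equation}
\end{itemize}
\end{lemma}
This is classical, $\nu_s/s$ being the equilibrium measure in the convex field $Q/2s$. For (a) see \cite[Chapters I and IV]{ST}; the inequality is strict because $U^{\nu_s}$ is strictly concave on each side of $S_s$. Part (b) is the Buyarov-Rakhmanov formula \cite{BuRa}. It shows that $\nu_s$ has a positive density a.e.\ on $S_s$. Part (c) follows by integrating (a) against an arbitrary arcsine law.

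\subsection{Spin systems}
Each site of $\Z^d$ carries $\C^q$, $q\ge2$. Let $\A$ be the quasi-local algebra, and write $A_u$ for the translate of $A\in\A$ by $u$. Fix a Hermitian $h$ acting on finitely many sites. For a finite set $I$, let $H_I$ be the sum of the translates $h_u$ supported in $I$. We write $H_N$ when $I$ is a cube with $N=L^d$ sites. The infinite-volume dynamics is
\[
\alpha_t(A)=\lim_{I\uparrow\Z^d}e^{itH_I}Ae^{-itH_I}.
\]
For local $A$ and bounded $t$, the Lieb-Robinson bound shows that the error decays faster than any exponential in the distance from $A$ to the complement of $I$. The local observables form a core for the generator \cite[Section 6.2]{BR}.

\begin{definition}
The dynamics is \emph{aperiodic} if $\alpha_t\ne\mathrm{id}$ for all $t\neq0$. A state $\omega$ has \emph{no revival} if $\omega\circ\alpha_t\ne\omega$ for all $t\ne0$.
\end{definition}

\section{Lanczos matrices as GLT sequences}\label{sec:abstract}

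\begin{definition}
Let $Q$ be admissible. A sequence $\{\mu_N\}_N$ of finite positive measures, supported in a common compact interval, is \emph{$Q$-regular} if the following hold.
\begin{itemize}
\item \textbf{R1.} $\limsup\frac1N\log\mu_N(K)\le-\inf_KQ$ for closed $K$, and $\liminf\frac1N\log\mu_N(O)\ge-\inf_OQ$ for open $O$.
\item \textbf{R2.} Whenever $y_N\to y\in(e_-,e_+)$, suitable positive multiples $\tilde\mu_N$ of the images of $\mu_N$ under $y'\mapsto N(y'-y_N)$ converge vaguely to $e^{-Q'(y)t}\,dt$.
\end{itemize}
\end{definition}

Fix $\delta>0$. By \textbf{R2} and compactness, uniformly for $y$ in compact subsets of $(e_-,e_+)$,
\begin{equation}\label{ratio}
\frac{\mu_N([y+\delta/N,\,y+2\delta/N])}{\mu_N([y,\,y+\delta/N])}\to e^{-\delta Q'(y)} .
\end{equation}
Iterate this across $(y-\epsilon,y+\epsilon)$, use \textbf{R1}, and let $\epsilon\to0$. With the same uniformity we get
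\begin{equation}\label{mass}
\mu_N([y,y+\delta/N])\ge e^{-NQ(y)-o(N)} .
\end{equation}
In particular, for large $N$ the Lanczos coefficients exist up to any fixed multiple of $N$.

\begin{theorem}\label{th:abstract}
Let $\{\mu_N\}_N$ be $Q$-regular, let $a,b$ be the profiles of $Q$, and let $n=n(N)$ satisfy $n/N\to s\in(0,\infty)$. Then
\begin{itemize}
\item[(i)] $a_{n,N}\to a(s)$ and $b_{n,N}\to b(s)$;
\item[(ii)] $\{J_{n,N}\}_N\sim_{{\rm GLT},\sigma,\lambda}\kappa(x,\theta)=a(sx)+2b(sx)\cos\theta$, where $(x,\theta)\in(0,1]\times[-\pi,\pi]$;
\item[(iii)] $\lambda_{\min}(J_{n,N})\to\min\kappa=a(s)-2b(s)$ and $\lambda_{\max}(J_{n,N})\to\max\kappa=a(s)+2b(s)$.
\end{itemize}
\end{theorem}

\begin{proof}
All the claimed limits are specified, so we may pass to subsequences freely.

\textbf{Step 1: the zeros.} This step adapts a standard potential-theoretic argument. Let $R_N$ be monic polynomials of degree $O(N)$ with zeros in a fixed real compact interval. Suppose that their zero counting measures, divided by $N$, tend to $\nu$. We claim that, for closed $K$,
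\begin{align}
\limsup\tfrac1N\log\textstyle\int_KR_N^2\,d\mu_N&\le\textstyle\max_K\,(2U^\nu-Q),\label{up}\\
\liminf\tfrac1N\log\textstyle\int R_N^2\,d\mu_N&\ge\operatorname{ess\,sup}\,(2U^\nu-Q).\label{low}
\end{align}
For \eqref{up}, note that $|R_N(y)|\le|R_N(y+i\eta)|$ and that $\frac1N\log|R_N(y+i\eta)|\to U^\nu(y+i\eta)$ locally uniformly. Apply the upper bound in \textbf{R1} and let $\eta\downarrow0$.

For \eqref{low}, note that $\frac1N\log|R_N|\to U^\nu$ in $L^1_{\rm loc}(\R)$. Outside a set of measure $O(\sqrt\delta)$, a point $y$ is at distance at least $\sqrt\delta/N$ from all zeros. For such $y$ we have $|R_N|\ge(1-\sqrt\delta)^{\deg R_N}|R_N(y)|$ on $[y,y+\delta/N]$. Apply \eqref{mass} and let $\delta\to0$.

Now let $\nu$ be a limit obtained from $P_n$. Compare $P_n$ with monic polynomials of degree $n$ whose zeros give $\nu_s$. Minimality of $\|P_n\|$, together with \eqref{up} and \eqref{low}, yields $2U^\nu-Q\le\ell_s$ a.e. Hence $U^\nu\le U^{\nu_s}$ a.e.\ on $S_s$. On the other hand,
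\[
\int U^\nu d\rho_s=\int U^{\rho_s}d\nu\ge s\log b(s)=\int U^{\nu_s}d\rho_s .
\]
Thus $\nu$ is supported in $S_s$, and the two potentials agree a.e.\ there. Integrating against Chebyshev polynomials times $\rho_s$ shows that $\nu$ and $\nu_s$ have the same Chebyshev moments. So $\nu=\nu_s$.

By \eqref{up}, \eqref{low} and Lemma \ref{lem:eq}(a), the probability measures $R_N^2d\mu_N/\|R_N\|^2$ concentrate on $S_s$ whenever the zeros of $R_N$ give $\nu_s$. Take $R_N=P_n/(y-z)$, with $z$ an extreme zero of $P_n$. By orthogonality the resulting measure has mean $z$, so $\operatorname{dist}(z,S_s)\to0$. Since $\operatorname{supp}\nu_s=S_s$, this proves (iii).

\textbf{Step 2: microscopic limits.} Let $z_1,\dots,z_n$ be the zeros of $P_n$, and put
\[
m_N(z)=\frac1N\sum_j\frac1{z_j-z},\qquad G_N(z)=\frac1{\|P_n\|^2}\int\frac{P_n(y)^2\,d\mu_N(y)}{y-z}.
\]
Both functions map the upper half-plane $\C_+$ to itself. Fix $M\ge1$, and call $y$ \emph{good} if $\sup_{\eta>0}|m_N(y+i\eta)|\le M$. By the weak type $(1,1)$ bound for the maximal Cauchy integral, the points that are not good have measure $O(1/M)$, uniformly in $N$. We claim that if good points $y_N$ tend to an interior point $y$ of $S_s$, then, with $w_N=y_N+iM/N$,
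\begin{equation}\label{key}
\limsup_N\Big(\big|\Re m_N(w_N)+\tfrac12Q'(y)\big|+\Im m_N(w_N)\,\big|\arg G_N(w_N)-\tfrac\pi2\big|\Big)\le\frac3M .
\end{equation}

Set $p=Q'(y)$ and $\Pi_N(\zeta)=P_n(y_N+\zeta/N)/|P_n(y_N+i/N)|$, and let $t_j$ denote the zeros of $\Pi_N$. Then $|\Pi_N'/\Pi_N|\le M$ on the positive imaginary axis. With $\xi=\Re\zeta$ and $r=1+|\zeta|$,
\[
\log|\Pi_N(\zeta)|\le\log|\Pi_N(\xi+ir)|\le\log|\Pi_N(ir)|+\sum_j\frac{\xi^2/2-\xi t_j}{t_j^2+r^2}\le3Mr .
\]
So we may assume that $\Pi_N\to\Pi$ locally uniformly. The function $F=\Pi e^{-p\zeta/2}$ is real entire, of exponential type, with only real zeros, and $|F(i)|=1$. Moreover,
\begin{equation}\label{logder}
m_N(w_N)+p/2\to-F'(iM)/F(iM).
\end{equation}

\emph{Case 1: $F$ has at least two zeros, counted with multiplicity.} By orthogonality,
\begin{equation}\label{second}
\tilde G_N(\zeta):=\frac{G_N(y_N+\zeta/N)}{|G_N(y_N+i/N)|}=\gamma_N\int\frac{\Pi_N^2\,d\tilde\mu_N(t)}{t-\zeta}=\Pi_N(\zeta)\,\gamma_N\int\frac{\Pi_N\,d\tilde\mu_N(t)}{t-\zeta}
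\end{equation}
for some $\gamma_N>0$. Since $\Im\tilde G_N(i)\le1$, condition \textbf{R2} shows that $\gamma_N$ is bounded. We may assume that $\gamma_N\to\gamma\ge0$ and that $\tilde G_N\to\tilde G$ in $\C_+$. Then
\[
\Im\tilde G\ge0,\qquad|\tilde G(i)|=1,\qquad\gamma\int\frac{F(t)^2}{1+t^2}\,dt\le1 .
\]

Choose a large $r$ with $\Pi(\pm r)\ne0$, and a real $\chi\in C_c(\R)$ equal to $1$ on $[-2r,2r]$. The functions $W_N(\zeta)=\gamma_N\int(1-\chi)\Pi_N\,d\tilde\mu_N/(t-\zeta)$ are holomorphic for $|\zeta|<2r$ and real on the real axis. On bounded sets $|\tilde G_N|\le C/|\Im\zeta|$. By \eqref{second}, the same bound holds for $W_N$ on $|\zeta|=r$. Hence $(\zeta^2-r^2)W_N$ is uniformly bounded for $|\zeta|\le r$, and we may assume $W_N\to W$ for $|\zeta|<r$. Therefore
\[
\frac{\tilde G(\zeta)}{\Pi(\zeta)}=\gamma\int\frac{\chi(t)\Pi(t)e^{-pt}}{t-\zeta}\,dt+W(\zeta)\qquad(\zeta\in\C_+,\ |\zeta|<r).
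\]
It follows that $E=\tilde G/F$ continues across $\R$, with $\Im E=\pi\gamma F$ there. By reflection $E$ is entire, and $E^\#(\zeta):=\overline{E(\bar\zeta)}$ equals $E-2\pi i\gamma F$.

If $\gamma=0$, then $\tilde G=EF$ is real entire with $\Im\tilde G\ge0$ in $\C_+$. It is then affine and nonzero, so it cannot have two zeros. Thus $\gamma>0$, and $F^2/(1+t^2)$ is integrable.

We now use Krein's theorem \cite[Chapter 6]{RR}. An entire function $f$ is of bounded type in both half-planes if and only if it has exponential type and $\int\log^+|f|/(1+t^2)\,dt<\infty$. In that case its type is its exponential growth rate along the imaginary axis. The functions $F$ and $\tilde G$ are of bounded type in $\C_+$, hence so are $E$ and $E^\#$. The theorem therefore applies to $E$ and to
\[
EE^\#=\tilde G^2/F^2-2\pi i\gamma\tilde G .
\]
As $\eta\to\infty$ we have $\tilde G(i\eta)=O(\eta)$. Also $|F(i\eta)|\ge c\eta$, because $|F(i\eta)/(i\eta-t_0)|$ is nondecreasing when $t_0$ is a zero. So $EE^\#$ has type zero and grows at most linearly on the imaginary axis. By the Phragm\'en-Lindel\"of principle it is affine. On $\R$ it is at least $(\pi\gamma F)^2$, so it is a positive constant.

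Thus $E$ has no zeros, has exponential type, and has constant modulus on $\R$. This gives $E=Ce^{i(k\zeta+\varphi)}$ with $C>0$ and $k,\varphi$ real. Up to positive factors,
\[
F=\sin(k\zeta+\varphi),\qquad\tilde G=i\big(1-e^{2i(k\zeta+\varphi)}\big).
\]
Here $k\neq0$ because $F$ has zeros, and $k>0$ by the growth of $\tilde G$. Consequently
\[
\Big|\frac{F'(iM)}{F(iM)}+ik\Big|\le\frac{2k}{e^{2kM}-1}\le\frac1M,\qquad\Big|\arg\tilde G(iM)-\frac\pi2\Big|\le\frac\pi2e^{-2kM}.
\]
Since $(k+1/M)e^{-2kM}\le1/M$, the claim \eqref{key} follows from \eqref{logder}.

\emph{Case 2: $F$ has at most one zero.} Then $F$ is a multiple of $e^{v\zeta}$ or of $(\zeta-t_0)e^{v\zeta}$, with $v$ real. It suffices to prove $v=0$, since then $|F'(iM)/F(iM)|\le1/M$ and \eqref{key} follows.

Suppose $v>0$; the case $v<0$ is symmetric. Choose $A<0$ such that $F$ has no zero in $(-\infty,A+1]$ and $F'(A)/F(A)>v/2$. Let $t''<t'$ be the two largest zeros of $\Pi_N$ below $A$. By Step 1 they exist and $t''=o(N)$, while $t'\to-\infty$. Put $R_N=\Pi_N/((t-t')(t-t''))$. The function $\log|R_N|$ is concave on $[t'',A+1]$, and for large $N$ its derivative at $A$ exceeds $(p+v)/2$. Using this and \eqref{ratio}, we obtain
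\[
R_N(t)^2\le R_N(A)^2e^{(p+v)(t-A)},\qquad\tilde\mu_N([t,t+1])\le Ce^{-pt+v|t|/2}\qquad(t''\le t\le A).
\]
Summing over unit intervals gives
\[
\int_{[t'',t']}|\Pi_NR_N|\,d\tilde\mu_N\le C|t''|\,e^{-v|t'|/2}R_N(A)^2 .
\]
Outside $[t'',t']$ we have $\Pi_NR_N\ge0$, and the interval $[A,A+1]$ alone contributes at least $c|t't''|R_N(A)^2$. This contradicts $\int\Pi_NR_N\,d\tilde\mu_N=0$. The proof of \eqref{key} is complete.

\textbf{Step 3: the Green function.} By \eqref{key}, compactness and a diagonal argument, there is a sequence $\eta_N\to0$, $\eta_N>0$, such that
\begin{equation}\label{meas}
\Re m_N(\cdot+i\eta_N)\to-\tfrac12Q',\qquad\Im m_N(\cdot+i\eta_N)\,\big|\arg G_N(\cdot+i\eta_N)-\tfrac\pi2\big|\to0
\end{equation}
in measure on $S_s$. By Step 1, $m_N\to m$ in $\C_+$, where $m(z)=\int d\nu_s(y)/(y-z)$. Lemma \ref{lem:eq} shows that the boundary values of $m$ satisfy $\Re m=-Q'/2$ and $\Im m>0$ a.e.\ on $S_s$.

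If uniformly bounded harmonic functions converge in $\C_+$, their boundary values converge weak-$*$ in $L^\infty(\R)$. Apply this to $e^{ijm_N(\cdot+i\eta_N)}$ for $j=1,2$. Together with the first limit in \eqref{meas}, it shows that $e^{-\Im m_N(\cdot+i\eta_N)}$ and its square converge weakly on $S_s$ to $e^{-\Im m}$ and its square. The convergence is therefore strong in $L^2(S_s)$. So $\Im m_N(\cdot+i\eta_N)\to\Im m>0$ in measure, and \eqref{meas} gives $\arg G_N(\cdot+i\eta_N)\to\pi/2$ in measure on $S_s$.

Let $\rho$ be a weak limit of $P_n^2d\mu_N/\|P_n\|^2$, and let $G=\lim G_N$. By the same weak-$*$ principle, $\arg G=\pi/2$ a.e.\ on $S_s$. By Step 1, $\rho$ is supported in $S_s$, so $\arg G$ equals $0$ to the left of $S_s$ and $\pi$ to its right. These boundary values determine $G$ up to a positive factor, and they are those of the arcsine law. Hence
\begin{equation}\label{arcsine}
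P_n^2\,d\mu_N/\|P_n\|^2\to\rho_s .
\end{equation}

\textbf{Step 4: the coefficients.} We drop the index $N$ and write $b=b(s)$. The limit \eqref{arcsine} also holds with $n+j$ in place of $n$, for each fixed $j\in\Z$. The first two moments give $a_{n+j}\to a(s)$ and $b_{n+j}^2+b_{n+j+1}^2\to2b^2$. In particular $b_{n+j+2}^2-b_{n+j}^2\to0$. The fourth moment about $a(s)$ gives
\[
(b_n^2+b_{n+1}^2)^2+b_{n+1}^2b_{n+2}^2+b_n^2b_{n-1}^2\to6b^4 .
\]
Thus $b_n^2b_{n+1}^2\to b^4$ and $(b_n^2-b_{n+1}^2)^2\to0$, which proves (i).

Since (i) holds for every sequence $n(N)$ and every $s$, the profiles are continuous and the convergence is locally uniform on $(0,\infty)$. The profiles are also bounded. Hence
\[
J_{n,N}-D_n(a(s\,\cdot))-D_n(b(s\,\cdot))\,T_n(2\cos\theta)
\]
is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$. This proves (ii).
\end{proof}

\section{Local models with a random initial vector}\label{sec:random}
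Let $E_1\le E_2\le\dots$ be the eigenvalues of $H_N$, with orthonormal eigenvectors $|j\rangle$. Put $\mu_N^0=q^{-N}\sum_j\delta_{E_j/N}$ and
\begin{equation}\label{legendre}
\Lambda(z)=\lim_N\frac1N\log\big(q^{-N}\operatorname{Tr}e^{zH_N}\big),\qquad Q(y)=\sup_{z\in\R}\,(zy-\Lambda(z)).
\end{equation}
Then $\log q-Q(y)$ is the entropy per site at energy density $y$. The endpoints $e_\pm$ of the domain of $Q$ are the limits of the extreme eigenvalues of $\bar H_N$, and $Q\le\log q$ between them.

\begin{theorem}\label{th:random}
Let $d\ge1$ and assume that the dynamics is aperiodic. Let $\mu_N$ be the spectral measure of $\bar H_N$ in a uniformly distributed complex unit vector. Then $Q$ is admissible, $\{\mu^0_N\}_N$ is $Q$-regular, and almost surely $\{\mu_N\}_N$ is $Q$-regular. In particular, almost surely, conclusions (i)--(iii) of Theorem \ref{th:abstract} hold for all $s>0$.
\end{theorem}

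\begin{proof}
Let $\A(\xi,\delta)$ be the spectral subspace of those $A\in\A$ for which $t\mapsto\alpha_t(A)$ has frequencies in $[\xi-\delta,\xi+\delta]$. Let $\Sigma$ be the set of $\xi$ with $\A(\xi,\delta)\ne\{0\}$ for every $\delta>0$. It is the spectrum of the generator of $\alpha_t$ on the $L^2$ space of the trace. By aperiodicity, $\Sigma$ lies in no proper closed subgroup of $\R$.

We use the following facts about $\beta$-KMS states \cite[Sections 5.3 and 6.2]{BR}. For $\beta=0$ the term means the trace.
\begin{itemize}
\item \textbf{K1.} KMS states are faithful on $\A$. For $0\ne A\in\A(\xi,\delta)$, the ratio $\omega(AA^*)/\omega(A^*A)$ lies between $e^{-\beta\xi-|\beta|\delta}$ and $e^{-\beta\xi+|\beta|\delta}$.
\item \textbf{K2.} The positive KMS functionals dominated by a multiple of a KMS functional $\omega$ are the $\omega(c\,\cdot)$, with $c\ge0$ in the center of its GNS von Neumann algebra. The dynamics fixes this center pointwise.
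\item \textbf{K3.} Translation-invariant maximizers in the Gibbs variational principle exist and are KMS states.
\end{itemize}
Suppose that density matrices are bounded by $e^{o(N)}e^{-\beta H_N}/\operatorname{Tr}e^{-\beta H_N}$. By subadditivity and concavity of entropy, every limit of their spatial averages is such a maximizer, hence a KMS state.

\textbf{Step 1: admissibility and R1.} If $\Lambda$ were affine on an interval, \textbf{K3} would give a state that is KMS at two values of $\beta$. This contradicts \textbf{K1} for $0\ne\xi\in\Sigma$ and small $\delta$. So $\Lambda$ is strictly convex and $Q$ is admissible.

Condition \textbf{R1} for $\mu_N^0$ is classical \cite{Gr}. The upper bound is Chernoff's inequality. For the lower bound, decouple the cube into large blocks of fixed size. This moves each eigenvalue of $\bar H_N$ by at most $\epsilon$ and changes $\Lambda(z)$ by at most $\epsilon|z|$. Cram\'er's theorem for the blocks then gives $\liminf\frac1N\log\mu^0_N([y-2\epsilon,y+2\epsilon])\ge-\max Q(y\pm\epsilon)$.

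\textbf{Step 2: energy shifts that work in every phase.} Fix $\beta\in\R$, $\xi\in\Sigma$ and $0<\delta<1$. We claim that there are finitely many $A^{(i)}\in\A(\xi,\delta)$ such that, for \emph{all} $\beta$-KMS states $\omega$,
\begin{equation}\label{shift}
\Big|\sum_i\omega(A^{(i)*}A^{(i)})-1\Big|<C\delta,\qquad\Big|e^{\beta\xi}\sum_i\omega(A^{(i)}A^{(i)*})-1\Big|<C\delta ,
\end{equation}
with $C=C(\beta)$. By \textbf{K1}, it suffices to approximate the constant $1$ uniformly on the compact set of KMS states by sums of functions $\omega\mapsto\omega(A^*A)$ with $A\in\A(\xi,\delta)$.

Suppose that this is impossible. The Hahn-Banach theorem gives a separating signed measure. The barycenters of its positive and negative parts are positive KMS functionals $\omega_1,\omega_2$ with
\[
\omega_1(1)>\omega_2(1),\qquad\omega_1(A^*A)\le\omega_2(A^*A)\quad\text{for all }A\in\A(\xi,\delta).
\]
Put $\omega=\omega_1+\omega_2$. By \textbf{K2}, write $\omega_k=\omega(c_k\,\cdot)$, and let $c=(c_1-c_2)_+$, so that $\omega(c)>0$. Kaplansky's theorem gives a bounded sequence of Hermitian $X_k\in\A$ tending strongly to $c$. Average $\alpha_t(X_k)$ against a probability density whose Fourier transform is supported in $[-\delta/2,\delta/2]$. Since $c$ is invariant, the averages still tend to $c$, so we may take $X_k\in\A(0,\delta/2)$. For $0\ne A\in\A(\xi,\delta/2)$ we have $AX_k\in\A(\xi,\delta)$, and therefore
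\[
\omega(c^3A^*A)=\lim_k\omega\big((c_1-c_2)X_kA^*AX_k\big)\le0 .
\]
This contradicts the faithfulness of the nonzero KMS functional $\omega(c^3\,\cdot)$.

\textbf{Step 3: R2.} Let $y_N\to y\in(e_-,e_+)$ and $\beta=-Q'(y)$. Put $t_j=E_j-Ny_N$ and $w(t)=e^{-|t|}$. Define $\sigma_N=\sum_j\pi_j\delta_{t_j}$, where $\pi_j\propto e^{-\beta t_j}$ is normalized by $\int w\,d\sigma_N=1$. We must show that $\sigma_N$ tends vaguely to a positive multiple of Lebesgue measure. By \textbf{R1} and the identity $Q(y)=-\beta y-\Lambda(-\beta)$, the density matrix
\[
\varrho_N=\sum_j\pi_jw(t_j)\,|j\rangle\langle j|
\]
is bounded by $e^{o(N)}$ times the Gibbs state.

Take $\xi$, $\delta$ and $A^{(i)}$ as in Step 2. Choose $g\in L^1(\R)$ such that $\int g(t)e^{i\xi't}dt$ equals $1$ for $\xi'$ near $[\xi-\delta,\xi+\delta]$ and vanishes for $|\xi'-\xi|>2\delta$. Then $A^{(i)}=\int g(t)\alpha_t(A^{(i)})\,dt$. Choose local $Y^{(i)}$ so close to $A^{(i)}$ that the operators $\int g(t)\alpha_t(Y^{(i)})\,dt$ still satisfy \eqref{shift}. For the translates that fit in the cube, set
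\[
V_{i,u}=\int g(t)\,e^{itH_N}Y^{(i)}_ue^{-itH_N}dt,\qquad K_{jk}=\frac1N\sum_{i,u}|\langle j|V_{i,u}|k\rangle|^2 .
\]
Then $K_{jk}=0$ unless $|t_j-t_k-\xi|\le2\delta$. The column sums $c_k$ and the row sums $r_j$ of $K$ are the diagonal entries of $\frac1N\sum V_{i,u}^*V_{i,u}$ and $\frac1N\sum V_{i,u}V_{i,u}^*$. They are bounded uniformly in $N$.

With $\varrho_N$-probability tending to one, the index $j$ satisfies
\[
|c_j-1|\le C\delta,\qquad|e^{\beta\xi}r_j-1|\le C\delta .
\]
Otherwise, along a subsequence, one of these four one-sided inequalities fails with probability bounded below. Condition $\varrho_N$ on this event. The result is still bounded by $e^{o(N)}$ times the Gibbs state. By the Lieb-Robinson bound, a limit of its spatial averages is a KMS state that violates \eqref{shift}.

Let $f$ be Lipschitz with $|f|+|f'|=O(w)$. Summing in the two possible orders, we find
\[
\sum_k\pi_kf(t_k+\xi)\,c_k=\sum_{j,k}K_{jk}\pi_kf(t_k+\xi)=\sum_j\pi_j\,e^{\beta\xi}r_j\,\big(f(t_j)+O(\delta)w(t_j)\big).
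\]
Letting $N\to\infty$ and then $\delta\to0$ gives
\begin{equation}\label{inv}
\int\big(f(t+\xi)-f(t)\big)\,d\sigma_N(t)\to0 .
\end{equation}
The set of $\xi$ for which \eqref{inv} holds for all such $f$ is a closed subgroup containing $\Sigma$. Hence it is $\R$.

For $|t|\ge\xi>0$ we have $w(t+\xi)+w(t-\xi)\ge e^\xi w(t)$. So \eqref{inv} with $f=w$ gives $\limsup\int_{|t|\ge\xi}w\,d\sigma_N\le2e^{-\xi}$. Every vague limit of $\sigma_N$ is therefore translation-invariant and gives $w$ the integral $1$. Thus $\sigma_N\to dt/2$, which is \textbf{R2} for $\mu_N^0$.

\textbf{Step 4: the random vector.} The weights of $\mu_N$ are proportional to independent exponential variables $\tau_j$ of mean one. Bernstein's inequality bounds by $2e^{-cN^2}$ the probability that a given sum of $k$ of them differs from $k$ by more than $k/N+N^3$. There are at most $q^{2N}$ sets of consecutive indices. By the Borel-Cantelli lemma, almost surely, for large $N$ and all intervals $I$,
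\[
|\mu_N(I)-\mu_N^0(I)|\le C\big(N^{-1}\mu_N^0(I)+N^3q^{-N}\big),\qquad\mu_N(I)\le CN^3\mu_N^0(I).
\]
Since $Q$ is convex, with minimum $0$ and $Q\le\log q$, we have $Q<\log q$ on $(e_-,e_+)$. By \eqref{mass} for $\mu_N^0$, the term $N^3q^{-N}$ is negligible there, even on intervals of length $\delta/N$. So \textbf{R1} and \textbf{R2} pass to $\mu_N$.
\end{proof}

\begin{corollary}
For aperiodic dynamics, the profiles in Theorem \ref{th:random} determine the ground state energy per site and the entropy:
\[
e_-=\inf_{s>0}\big(a(s)-2b(s)\big),\qquad Q(y)=2\int_0^\infty\operatorname{arcosh}\max\Big\{1,\frac{|y-a(s)|}{2b(s)}\Big\}\,ds\quad(e_-<y<e_+).
\]
\end{corollary}
\begin{proof}
Divide \eqref{functional} by $s$ and use $Q\ge0$. This shows that $4b(s)\to e_+-e_-$ as $s\to\infty$, which gives the first identity, the formula of \cite{HW}. The integrand in the second identity is $U^{\rho_s}(y)-\log b(s)$. By Lemma \ref{lem:eq}(a),(b), its two sides differ by a constant on $\bigcup_sS_s$. Both sides have infimum zero there.
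\end{proof}

\section{Restricted local models}\label{sec:product}
We now start from $\Psi=\psi^{\otimes N}$, with $\psi\in\C^q$ a unit vector, as in the restricted Curie-Weiss model. Periodic patterns such as the N\'eel state reduce to this case by grouping sites. Let $\mu_N$ be the spectral measure of $\bar H_N$ in $\Psi$, let $\omega_\psi$ be the infinite product state, and put
\[
\Lambda_N(z)=\frac1N\log\langle\Psi,e^{zH_N}\Psi\rangle .
\]
In this section $\Lambda=\lim\Lambda_N$, and $Q$ is its Legendre transform.

\subsection{Arbitrary dimension and small $s$}
The cluster expansion bounds the $k$-th Taylor coefficient of $\Lambda_N$ by $C^k$, uniformly in $N$ \cite{WA}. Only connected clusters contribute, so each coefficient converges. Thus $\Lambda_N\to\Lambda=\sum_{k\ge1}c_kz^k/k!$ uniformly on a complex disc about $0$. Here $c_2$ is the energy variance per site.

\begin{theorem}\label{th:small}
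Let $d\ge1$ and $c_2>0$. Let $a,b$ be the profiles of $Q$ restricted to a small closed neighborhood of $c_1$. There is $s_0>0$ such that conclusions (i)--(iii) of Theorem \ref{th:abstract} hold for $0<s<s_0$. Moreover, $a$ and $b^2$ are given near $0$ by convergent power series
\[
a(s)=c_1+\frac{c_3}{c_2}\,s+\cdots,\qquad b(s)^2=c_2s+\frac{c_2c_4-c_3^2}{2c_2^2}\,s^2+\cdots .
\]
\end{theorem}

\begin{proof}
We construct a $Q$-regular sequence with almost the same moments as $\mu_N$. After a shift, assume $c_1=0$. Fix a small $T>0$ such that, for large $N$,
\[
\Re\Lambda_N(z+it)\le\Lambda_N(z)-c_2t^2/4\qquad(z,t\in[-T,T]).
\]
Then fix $\epsilon>0$ much smaller than $c_2T$. For $|y|\le\epsilon$, let $z_N(y)$ solve $\Lambda_N'(z)=y$, and put $Q_N(y)=yz_N(y)-\Lambda_N(z_N(y))$. Then $Q_N\to Q$ in $C^1[-\epsilon,\epsilon]$. Define the real function
\[
f_N(y)=\frac N{2\pi i}\int_{-iT}^{iT}e^{N(\Lambda_N(z)-zy)}\,dz\qquad(|y|\le\epsilon).
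\]
Deform the segment to the polygonal path $\mathcal C_y$ through $-iT$, $z_N(y)-iT$, $z_N(y)+iT$ and $iT$. On the horizontal sides the integrand is $O(e^{-Nc_2T^2/8})$, which is negligible because $Q=O(\epsilon^2)$. Laplace's method on the vertical side gives, uniformly in $y$,
\[
f_N(y)=\Big(\frac N{2\pi\Lambda_N''(z_N(y))}\Big)^{1/2}e^{-NQ_N(y)}(1+o(1)).
\]
Hence the measures $\mu_N'=f_N\,dy$ on $[-\epsilon,\epsilon]$ are $Q$-regular, and Theorem \ref{th:abstract} applies to them.

Next,
\[
\int e^{N\xi y}\,d\mu_N'(y)=\frac1{2\pi i}\int_{-iT}^{iT}e^{N\Lambda_N(z)}\,\frac{e^{N\epsilon(z-\xi)}-e^{-N\epsilon(z-\xi)}}{z-\xi}\,dz .
\]
Let $|\xi|\le r$, with $r$ small. Move the whole integral to $\mathcal C_\epsilon$, and then move its first term to $\mathcal C_{-\epsilon}$. The residue at $\xi$ is $e^{N\Lambda_N(\xi)}=\int e^{N\xi y}d\mu_N$. The two remaining integrals are $O(e^{-N(Q_N(\pm\epsilon)-\epsilon r)})=O(e^{-cN})$ for some $c>0$. Cauchy's estimates give
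\[
\Big|\int y^k\,d(\mu_N-\mu_N')\Big|\le Ce^{-cN}\frac{k!}{(rN)^k}\le Ce^{-cN}\qquad(k\le rN).
\]

Choose $0<\eta<\epsilon$ with $Q<c/4$ on $[-\eta,\eta]$. Let $R$ be a real polynomial of degree $n$. Expanding it in Legendre polynomials bounds the squared $\ell^1$ norm of its monomial coefficients by
\[
C_\eta^{n+1}\int_{-\eta}^\eta R^2dy\le C_\eta^{n+1}e^{cN/4}\int R^2d\mu_N' .
\]
So, for a small $s_0$, all $n\le s_0N$ and all large $N$,
\begin{equation}\label{compare}
\Big|\int y^jR^2\,d(\mu_N-\mu_N')\Big|\le e^{-cN/2}\int R^2d\mu_N'\qquad(j=0,1).
\end{equation}
The minimal monic norms for the two measures thus have ratio tending to $1$. By Pythagoras' theorem in $L^2(\mu'_N)$, the two monic orthogonal polynomials differ by $o(\|P_n\|)$. Since $a_{n,N}=\int yP_n^2d\mu_N/\|P_n\|^2$, the Lanczos coefficients differ by $o(1)$. So do the extreme eigenvalues, which are the extrema of $\int yR^2/\int R^2$ over $\deg R<n$. This proves (i)--(iii).

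Finally, the functional \eqref{functional} is convex, and its critical point equations read
\[
Q'(a)+b^2Q'''(a)+\dots=0,\qquad b^2Q''(a)+\tfrac12b^4Q''''(a)+\dots=s .
\]
Since $Q''(0)=1/c_2$, the analytic implicit function theorem applies in the variables $(a,b^2)$. The displayed terms follow from $Q'''(0)=-c_3/c_2^3$ and $Q''''(0)=(3c_3^2-c_2c_4)/c_2^5$.
\end{proof}

\subsection{Chains and arbitrary $s$}
For $d=1$, Ogata \cite{O} proved that $\Lambda$ exists and is differentiable on all of $\R$, and that \textbf{R1} holds with rate $Q$.

\begin{theorem}\label{th:chain}
Let $d=1$ and assume that $\omega_\psi$ has no revival. Then $Q$ is admissible and $\{\mu_N\}_N$ is $Q$-regular. In particular, conclusions (i)--(iii) of Theorem \ref{th:abstract} hold for all $s>0$.
\end{theorem}

\begin{proof}
We write $\epsilon_r$ for sequences that decay faster than any exponential. We use Araki's estimates \cite{A}, in the form given in \cite{BCP}. For $z$ in a bounded set there is $G>1$ with the following properties.
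\begin{itemize}
\item \textbf{A1.} If $K\subset I$ are intervals and $A$ is supported in $K$, then $\|e^{zH_I}Ae^{-zH_I}\|\le G^{|K|}\|A\|$. These operators converge in norm as $I\uparrow\Z$, uniformly in $z$.
\item \textbf{A2.} For adjacent intervals $I,I'$, the operator $W=e^{zH_{I\cup I'}}e^{-z(H_I+H_{I'})}$ satisfies $\|W^{\pm1}\|\le G$. It changes by at most $\epsilon_r$ if both intervals are truncated to the $r$ sites nearest to the cut.
\end{itemize}
Let $z_N\to z$ be real. Put $\phi=e^{z_NH_N/2}\Psi/\|e^{z_NH_N/2}\Psi\|$ and $\omega_N=\langle\phi,\cdot\,\phi\rangle$. Along a subsequence, the spatial averages of $\omega_N$ converge to a state $\bar\omega$.

\textbf{Step 1: clustering.} Let $0\le X,Y\le1$ be supported to the left and to the right of a gap of $2r^2$ sites. Divide the gap into $r$ blocks of length $2r$, and cut the chain at their midpoints into intervals $I_0,\dots,I_r$. Factor $e^{z_NH_N/2}$ by \textbf{A2}, and truncate the $j$-th factor $W_j$ to the $j$-th block. Up to an error $O(rG^{2r}\epsilon_r)$, the value $\omega_N(XY)$ becomes
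\[
\omega'(XY)=\frac{\Omega(XM_1\cdots M_rY)}{\Omega(M_1\cdots M_r)},\qquad G^{-2}\le M_j=W_j^*W_j\le G^2 .
\]
Here $\Omega=\bigotimes_j\Omega_j$ is a product of states on the $I_j$, and the operators $X,M_1,\dots,M_r,Y$ have disjoint supports.

Let $I_j'$ be the part of $I_j$ to the right of the $j$-th block, with $I_0'=I_0$. The map $\mathcal T_j\varphi=(\varphi\otimes\Omega_j)(M_j\,\cdot)$ sends positive functionals on $I'_{j-1}$ to positive functionals on $I_j'$, and
\[
G^{-2}\varphi(1)\,\Omega_j\le\mathcal T_j\varphi\le G^2\varphi(1)\,\Omega_j .
\]
Its range has diameter at most $4\log G$ in Hilbert's projective metric. By Birkhoff's theorem \cite{Bi}, it contracts this metric by the factor $\tanh\log G<1$. Applying $\mathcal T_r\cdots\mathcal T_1$ to $\Omega_0(X^{1/2}\cdot X^{1/2})$ and to $\Omega_0$ gives $\omega'(XY)=\omega'(X)\omega'(Y)+O(e^{-cr})$. By linearity, for all $X,Y$ on opposite sides of a gap of length $g$,
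\[
|\omega_N(XY)-\omega_N(X)\omega_N(Y)|\le Ce^{-c\sqrt g}\,\|X\|\,\|Y\| .
\]

Let $A$ be local and Hermitian, and let $S=\sum_uA_u$, summed over the translates inside the chain. For bounded $t$, every cumulant of $S(t)=e^{itH_N}Se^{-itH_N}$ in $\omega_N$ is $O(N)$. Indeed, the $k$-th cumulant is the sum of the ordered truncated correlations of $A_{u_1}(t),\dots,A_{u_k}(t)$. By clustering and the Lieb-Robinson bound, each term is $O(e^{-c\sqrt g})$, where $g$ is the largest gap between neighboring points of $\{u_1,\dots,u_k\}$. There are $O(N(1+g)^{k-1})$ terms with a given $g$. The same bound applies to $S=H_N$.

\textbf{Step 2: $\bar\omega$ has no revival.} Let $p_u=1-|\psi\rangle\langle\psi|$ at site $u$, and let $D=\lim_Ie^{zH_I/2}p_0e^{-zH_I/2}$. By \textbf{A1} and the Lieb-Robinson bound,
\[
\bar\omega(\alpha_t(D^*D))=\lim_N\frac1N\sum_u\frac{\|e^{z_NH_N/2}p_u(t)\Psi\|^2}{\|e^{z_NH_N/2}\Psi\|^2}.
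\]
This vanishes at $t=0$. We show that it is positive for each $t\ne0$.

We have $\omega_\psi(\alpha_t(p_0))>0$, because $\omega_\psi$ is the only state vanishing on all $p_u$. Let $Y_r$ be the evolution of $p_u$ for time $t$ under the part of $H_N$ supported in $[u-r,u+r]$. Then $\|Y_{r+1}-Y_r\|\le\epsilon_r$. Also $\|Y_r\Psi\|\ge c>0$ for large $r$ and for $u$ farther than $r$ from the ends. Cut at both ends of $[u-r,u+r]$ using \textbf{A2}, and treat the tail using \textbf{A1}. This gives
\[
\frac{\|e^{z_NH_N/2}Y_r\Psi\|}{\|e^{z_NH_N/2}\Psi\|}\ge cG^{-4}e^{-Cr},\qquad\frac{\|e^{z_NH_N/2}(p_u(t)-Y_r)\Psi\|}{\|e^{z_NH_N/2}\Psi\|}\le\sum_{k\ge r}G^{2k+3}\epsilon_k .
\]
For a large fixed $r$, the first bound exceeds twice the second. This proves the claim.

\textbf{Step 3: the characteristic function.} With $S$ as in Step 1, put $\Delta_N(t)=\omega_N(S(t)-S)/N$. The second derivatives of $\Delta_N$ are uniformly bounded, so
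\[
\Delta_N(t)\to\Delta(t)=\bar\omega(\alpha_t(A))-\bar\omega(A)\quad\text{in }C^1_{\rm loc}(\R).
\]
In the vectors $\phi$ and $e^{-itH_N}\phi$, the means of $S$ differ by $N\Delta_N(t)$, and its fourth central moments are $O(N^2)$. Split the spectrum of $S$ at the midpoint of the two means. The Markov and Cauchy-Schwarz inequalities give
\[
|\langle\phi,e^{-itH_N}\phi\rangle|\le\frac C{N\Delta_N(t)^2}.
\]
By Step 2, for each $t\ne0$ some local $A$ has $\Delta(t)\ne0$. Also, some local $A$ has $\Delta'(0)\ne0$, since otherwise $\bar\omega$ would be invariant, the local observables being a core. By compactness, for every $T$ and all large $N$,
\begin{equation}\label{char}
|\langle\phi,e^{-itH_N}\phi\rangle|\le\frac{C_T}{Nt^2}\qquad(0<|t|\le T).
\end{equation}

\textbf{Step 4: R2.} Let $\sigma_N$ be the law of $H_N-N\Lambda_N'(z_N)$ in $\phi$. It is centered, with variance $N\Lambda_N''(z_N)=O(N)$. Pass to a subsequence with $\Lambda_N''(z_N)\to v$. By the cumulant bounds, $\sigma_N$ rescaled by $\sqrt N$ tends to the normal law of variance $v$, and \eqref{char} forces $v>0$. The sequence $z_N$ and the initial subsequence were arbitrary. So $\Lambda_N''$ is eventually bounded below by a positive constant on each compact set. Hence $\Lambda$ is strictly convex, $Q$ is admissible, and $Q'$ is the inverse of $\Lambda'$.

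Given $y_N\to y\in(e_-,e_+)$, choose $z_N\to Q'(y)$ with $\Lambda_N'(z_N)=y_N$. Fourier inversion, \eqref{char} and dominated convergence give
\[
\sqrt{2\pi vN}\int f\,d\sigma_N\to\int f\,dt
\]
for every continuous $f\in L^1$ with compactly supported Fourier transform. Apply this to $e^{i\xi t}f_0(t)$, $\xi\in\R$, for one strictly positive $f_0$ of this kind. L\'evy's continuity theorem shows that $\sqrt{2\pi vN}\sigma_N\to dt$ vaguely. The rescaled measure in \textbf{R2} is proportional to $e^{-z_Nt}\sigma_N$. Thus every subsequence has a further subsequence along which \textbf{R2} holds, and \textbf{R2} follows.
\end{proof}

\section{Ising and Heisenberg models}\label{sec:examples}
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. With sums over sites $u$ and nearest-neighbor bonds $uv$, consider
\begin{align*}
H^{\rm Is}&=-\Gamma\sum\sigma_3(u)\sigma_3(v)-B\sum\sigma_1(u),&&\Gamma>0,\ B\ne0,\\
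H^{\rm XXZ}&=\sum\big(J\sigma_1(u)\sigma_1(v)+J\sigma_2(u)\sigma_2(v)+J'\sigma_3(u)\sigma_3(v)\big)-B\sum\sigma_3(u),&&J\ne0 .
\end{align*}

\begin{proposition}
Both models have aperiodic dynamics in every dimension, so Theorem \ref{th:random} applies to them. For the Ising chain, the product state with $\sigma_3\psi=\psi$ has no revival, so Theorem \ref{th:chain} applies to it.
\end{proposition}

\begin{proof}
\emph{XXZ model.} The polarized state is invariant. A single flipped spin in it has return amplitude of modulus $|\frac1{2\pi}\int_{-\pi}^{\pi}e^{4iJt\cos k}dk|^d$, which is less than $1$ for $t\ne0$.

\emph{Ising model.} Suppose $\alpha_T=\mathrm{id}$ with $T>0$. Let $\omega$ be a limit of Gibbs states on even tori at inverse temperature $\beta>0$. Label the sites on a coordinate axis by integers, and put $g(k)=-\omega(\sigma_2(0)\sigma_2(k))$.

Let $A^{[j]}$ be the Fourier coefficients of the periodic function $\alpha_t(\sigma_2(0))$. Then $A^{[0]}=0$, because $\sigma_2(0)$ is a multiple of the time derivative of $\sigma_3(0)$. The KMS condition gives
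\[
g(k)=-\sum_{j\ne0}\frac{\omega([\sigma_2(k),A^{[j]}])}{1-e^{-2\pi\beta j/T}} .
\]
Two integrations by parts and the Lieb-Robinson bound show that the commutator has norm at most $\epsilon_k/j^2$. So $g$ decays faster than any exponential.

Reflection positivity \cite{FILS} and $\overline{\sigma_2}=-\sigma_2$ imply that the matrix $[g(j+k-1)]_{j,k\ge1}$ is positive semidefinite. The sequence $g(1),g(3),\dots$ is therefore log-convex, and its decay forces $g(3)=0$. Since $g(2)^2\le g(1)g(3)$, we get $g(2)=0$ for all $\beta>0$.

We contradict this with the convergent high-temperature expansion. Its terms are words in the letters $\sigma_1(u)$ and $\sigma_3(u)\sigma_3(v)$ whose product is a multiple of $\sigma_2(0)\sigma_2(2)$. Up to length six, such a word consists of $\sigma_1(0)$, $\sigma_1(2)$ and a path of two or four bonds from $0$ to $2$. With the shorter path, it may contain two further copies of one letter.

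Order the letters by independent uniform times in $[0,1]$. Up to a fixed sign, the normalized trace of $\sigma_2(0)\sigma_2(2)$ times the word is the product of $\operatorname{sgn}(t-t')$ over anticommuting pairs of letters. Its mean vanishes if some anticommuting pair commutes with all the other letters. This leaves only the path of two bonds with two extra copies of $\sigma_1(1)$, for which the mean is
\[
\pm\int_0^1\!\!\int_0^1(2t-1)(2t'-1)(1-2|t-t'|)^2\,dt\,dt'=\pm\frac2{45}.
\]
Hence $|g(2)|=\Gamma^2B^4\beta^6/45+O(\beta^7)$, a contradiction.

\emph{Polarized Ising chain.} Under the Jordan-Wigner transformation, $\sigma_3(0)\sigma_3(1)$ is quadratic in free fermions with dispersion $\varepsilon(k)=2(\Gamma^2+B^2-2\Gamma B\cos k)^{1/2}$. By translation invariance, its expectation at time $t$ has the form $c+\Re\int_{-\pi}^{\pi} f(k)e^{2it\varepsilon(k)}dk$ with $f$ bounded. This converges as $t\to\infty$. A revival would make it periodic, hence constant. But its second derivative at $t=0$ is $-8B^2\ne0$.
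\end{proof}

\begin{remark}\label{rem:free}
The dynamical hypotheses in Theorems \ref{th:random} and \ref{th:chain} cannot be dropped. The Hamiltonian $H_N=-\sum\sigma_1(u)$ has $N+1$ distinct eigenvalues, so the Lanczos process stops after at most $N+1$ steps. From the polarized vector one finds $b_{n,N}=\sqrt{n(N+1-n)}/N\to\sqrt{s(1-s)}$, which corresponds to \eqref{CW} with $\Gamma=0$ and $B=1$. Here $Q'(y)=\operatorname{artanh}y$. The minimizer of \eqref{functional} has $b(s)=\sqrt{s(1-s)}$ for $s\le1/2$, but $b(s)=1/2$ for $s>1/2$.
\end{remark}

\section{Conclusions}\label{sec:end}
Under the hypotheses of Theorems \ref{th:random}--\ref{th:chain}, a locally interacting Hamiltonian compressed to a Krylov space of dimension proportional to the volume has the same kind of GLT structure as the restricted Curie-Weiss model. Its symbol is obtained from the rate function of the energy by the two-variable minimization \eqref{functional}.

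Several questions remain open. For product vectors in dimension $d\ge2$ we have treated only small $s$. The absence of revivals must be checked for each model, and we have not checked it for the N\'eel state of the Heisenberg chain, where we therefore rely on Theorem \ref{th:small}. For periodic dynamics and larger $s$, Remark \ref{rem:free} points to a constrained equilibrium problem as in \cite{K}, and possibly to block symbols. Finally, the compactness argument in Theorem \ref{th:abstract} gives no rate of convergence, and all our statements concern exact arithmetic.

\end{document}
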